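\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\rank}{\textnormal{rank}}
\newcommand{\val}{\textnormal{val}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\matr}{\boldsymbol{M}}

\begin{document}

\title{Optimal Inapproximability of the M$^-$-Rank\\ and of Mode Ordering for Tensor Trains\\ and Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The M$^-$-rank of an even-order tensor is the smallest rank among its square unfoldings. We prove that, unless P $=$ NP, it admits essentially no nontrivial approximation when the order is large. The same is true of the best mode ordering for a tensor train and the best tree for a hierarchical format. For a $2\times\cdots\times 2$ tensor given by its $W$ nonzero entries, it is NP-hard to decide whether some ordering has all tensor-train ranks at most $W^{\epsilon}$, or every nearly square unfolding has rank at least $W^{1-\epsilon}$. This is optimal, since no unfolding has rank above $W$. For tensors of order $2d$ given by short formulas, it is NP-hard to distinguish M$^-$-rank at most $d$ from M$^-$-rank at least $2^{2^{(\log d)^{\beta}}}$, for every $\beta<1$. Our construction also settles the approximability of variable ordering for ordered binary decision diagrams: for a diagram with $s$ nodes, the factor $s^{1-\epsilon}$ is NP-hard to achieve.
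\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{nfolding} a tensor into a matrix is the first step of many methods for tensor completion \cite{GRY11,MHWG14}, robust tensor PCA \cite{GQ14} and the compression of high-dimensional data \cite{Ose11,Gra10}. These methods work well when the resulting matrix has low rank. Whether it does depends on which modes are assigned to the rows, and different assignments can give very different ranks. Jiang, Ma and Zhang \cite{JMZ18} captured this dependence by the following notions.

\begin{definition}\label{def:Mrank}
Let $\F$ be a tensor whose set of modes is $U$, with $|U|=2d$. For $S\subseteq U$, the \emph{unfolding} $\matr_S(\F)$ is the matrix whose row index collects the modes in $S$ and whose column index collects the remaining modes. Its rank is denoted by $r_S(\F)$. The unfolding is \emph{square} if $|S|=d$. The \emph{M$^-$-rank} and the \emph{M$^+$-rank} of $\F$ are
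\[
\rank_{M^-}(\F)=\min_{|S|=d} r_S(\F),\quad \rank_{M^+}(\F)=\max_{|S|=d} r_S(\F).
\]
\end{definition}

The M$^+$-rank is a lower bound for the CP-rank, while the M$^-$-rank describes the unfolding that is most favorable for a matrix method. The recovery models of \cite{JMZ18} use one unfolding fixed in advance. From their video experiments, the authors conclude that the matricization should be learned for each application. They also point out that the cost of trying all groupings is exponential in the order. This leads to the problem
\begin{equation}\label{prob:best}
\min_{S\subseteq U}\ r_S(\F),\quad \textnormal{s.t.}\ |S|=d,
\end{equation}
and to the question studied in this paper: \emph{if a tensor has a good unfolding, can one efficiently find an unfolding that is not much worse?}

The same choice has to be made when the modes are ordered for a tensor train \cite{Ose11} or arranged on a tree for a hierarchical format \cite{Gra10}. In computer science it appears as the choice of a variable order for a read-once oblivious algebraic branching program (ROABP) \cite{Nis91,BDGT24} or for an ordered binary decision diagram (OBDD) \cite{Bry86}.

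If all entries of $\F$ are stored, then exhaustive search solves \eqref{prob:best} in time polynomial in the input size. Tensors of high order, however, are stored in compressed form: as a list of nonzero entries, a CP decomposition, a tensor train in some order, or an arithmetic formula. In each of these forms a \emph{given} unfolding is easy to test. Indeed, to decide with high probability whether $r_S(\F)\le w$, one contracts $\F$ with $w+1$ random rank-one tensors on each side and computes the determinant of the resulting matrix. Any difficulty in \eqref{prob:best} therefore comes from the choice of $S$.

\subsection{Related Work}

Orderings and trees are usually selected by heuristics; see \cite{BG14,LZTZ22}. Exact minimization is known to be NP-hard in several settings. Bollig and Wegener \cite{BW96} proved this for OBDDs, and Kashyap \cite{Kas08} for the trellis complexity of linear codes. The recent paper \cite{DP27} proves it for the storage cost of a tensor train, for indicator tensors of linear codes with growing mode size. That result covers neither a fixed mode size nor input in tensor-train format.

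Less is known about approximation. Sieling \cite{Sie02} showed that the minimum OBDD size is NP-hard to approximate within any constant factor, and we know of no stronger NP-hardness result for that problem. Bhargava, Dutta, Ghosh and Tengse \cite{BDGT24} reduced cutwidth to order finding for ROABPs. They obtained NP-hardness of the exact problem, and the known conditional hardness of approximating cutwidth within a constant factor transfers through their reduction. They also gave algorithms for generic inputs.

These results leave room for a useful algorithm, for instance one that returns rank $w^3$ whenever rank $w$ is possible. Such an algorithm does exist for indicator tensors of binary linear codes. For them $\log r_S$ is a submodular function of $S$, and the method of Oum and Seymour \cite{OS06} finds a tree with ranks $O(w^3)$ in time polynomial in $d$ and $w$. For general tensors $\log r_S$ is not submodular \cite{CHLW14}. It is still strongly constrained, since Song, Chen, Sun and Hu \cite{SCSH21} proved that
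\begin{equation}\label{eq:xor}
r_{S\triangle S'}(\F)\le r_S(\F)\,r_{S'}(\F),
\end{equation}
where $\triangle$ denotes the symmetric difference.

Our reductions use several known ideas. They start from the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra \cite{DFKRS11} and decode from short lists of values in the standard way; compare \cite{DS04}. Encoding a constraint by the edge at which a path is cut resembles the hardness proofs for min-max cuts \cite{KZ09} and label cuts \cite{ZCTZ11}. Polynomials whose unfolding ranks count cut edges appear in \cite{BDGT24}, and our use of hash functions is a form of color coding \cite{AYZ95}.

\subsection{Our Contributions}

We show that no such algorithm exists for general tensors unless P $=$ NP. All our results hold for $2\times\cdots\times2$ tensors with entries in $\{0,1\}$, and the hardness results hold over every field. Call an unfolding \emph{balanced} if each side contains at least one third of the modes.

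First, for tensors of order $2d$ given by formulas of polynomial size, and for every $\beta<1$, it is NP-hard to distinguish
\[
\rank_{M^-}(\F)\le d\quad\textnormal{from}\quad \rank_{M^-}(\F)\ge 2^{2^{(\log d)^\beta}}
\]
(Theorem~\ref{thm:square}). This excludes even a quasi-polynomial approximation of \eqref{prob:best}. By contrast, random sampling approximates the M$^+$-rank up to a square (Proposition~\ref{prop:plus}).

Second, and this is our main result, we determine the approximability for explicitly given tensors. If $\F$ is given by its $W$ nonzero entries, then it is NP-hard to distinguish the case that some ordering has all tensor-train ranks at most $W^\epsilon$ from the case that every balanced unfolding has rank at least $W^{1-\epsilon}$ (Theorem~\ref{thm:optimal}). An arbitrary choice of unfolding, ordering or tree is within a factor $W$ of the optimum, so the exponent cannot be improved.

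Third, for tensors given by formulas we obtain a gap of $d^2$ against $d^{\Omega(\log d)}$ for orderings, trees and balanced unfoldings (Theorem~\ref{thm:quasi}).

Finally, we transfer the optimal bound to ROABPs and OBDDs (Corollaries~\ref{cor:roabp} and \ref{cor:obdd}). For an OBDD with $s$ nodes, this raises the hardness factor from an arbitrary constant to $s^{1-\epsilon}$.

The main obstacle is that a good ordering must make \emph{all} of its prefixes cheap, whereas an unsatisfiable instance must leave \emph{no} balanced set cheap. We resolve this with a periodic system of paths on which every edge stands for a local assignment. A satisfying assignment lets one sweep through the whole system while only one path at a time is at an incorrect position.

{\bf Notation.} Logarithms are to base $2$. From now on every mode has dimension $2$. An entry of $\F$ is indexed by the set $Z\subseteq U$ of modes whose index equals $1$, and we identify $\F$ with the multilinear polynomial
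\[
f=\sum_{Z\subseteq U}\F_Z\,x_Z,\qquad x_Z=\prod_{v\in Z}x_v .
\]
A \emph{formula} for $\F$ is an expression for $f$ built from variables and the constant $1$ by sums and products. Modes whose variables do not occur in $f$ only add zero rows or columns to its unfoldings. A set $S$ \emph{cuts} a set $H$ if $H$ meets both $S$ and its complement. Two cases are \emph{NP-hard to distinguish} if a polynomial-time algorithm separating them would imply P $=$ NP.

\section{Unfolding Ranks and Constraint Systems}

In this section, we define the ranks attached to orderings and trees, compute the unfolding ranks of our building blocks, and state the PCP theorem that we use.

\subsection{Orderings and Trees}

The smallest ranks of a tensor train with a given ordering of the modes are the numbers $r_S(\F)$, where $S$ runs over the prefixes of the ordering \cite{Ose11}. Likewise, consider a tree of maximum degree at most three whose leaves are the modes. Each edge splits the leaves into a set $S$ and its complement, and $r_S(\F)$ is the hierarchical rank at that edge \cite{Gra10}.

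\begin{definition}
We denote by $\rank_{TT^-}(\F)$ the minimum, over all orderings, of the largest rank of a prefix. We denote by $\rank_{HT^-}(\F)$ the minimum, over all trees as above, of the largest rank at an edge. We denote by $\rank_{B}(\F)$ the smallest rank of a balanced unfolding.
\end{definition}

Every such tree has an edge with a balanced split. Otherwise, direct each edge toward the side containing more than two thirds of the leaves. At a sink, at most three branches with fewer than one third of the leaves each would cover all the leaves, which is impossible. Moreover, an ordering gives a tree whose splits are its prefixes and the single modes. Hence
\begin{equation}\label{eq:chain}
\begin{aligned}
\rank_B(\F)&\le \rank_{M^-}(\F)\le \rank_{TT^-}(\F),\\
\rank_B(\F)&\le \rank_{HT^-}(\F)\le \max\{2,\rank_{TT^-}(\F)\}.
\end{aligned}
\end{equation}
A gap between small $\rank_{TT^-}$ and large $\rank_B$ therefore applies to all four quantities.

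\subsection{Ranks of Some Elementary Tensors}

For a polynomial $f$ with coefficients in $\{0,1\}$, let $\nu_S(f)$ be the number of distinct nonzero rows of $\matr_S(f)$. Let $\iota_S(f)$ be the largest order of a permutation submatrix of $\matr_S(f)$. Over every field,
\begin{equation}\label{eq:sandwich}
\iota_S(f)\le r_S(f)\le \nu_S(f).
\end{equation}

\begin{lemma}\label{lem:operations}
Let $f_1,\ldots,f_K$ be multilinear polynomials with coefficients in $\{0,1\}$.
\begin{itemize}
\item[(i)] If they involve pairwise disjoint sets of variables and $f=\prod_k f_k$, then $r_S(f)=\prod_k r_S(f_k)$, $\iota_S(f)\ge\prod_k\iota_S(f_k)$ and $\nu_S(f)\le\prod_k\nu_S(f_k)$.
\item[(ii)] If $f=\sum_k z_kf_k$, where $z_1,\ldots,z_K$ are the variables of $K$ new \emph{selector} modes, then $r_S(f)\le\sum_k r_S(f_k)$ and $\iota_S(f)\ge\max_k\iota_S(f_k)$. If $S$ contains all selector modes, then also $\nu_S(f)\le\sum_k\nu_S(f_k)$.
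\end{itemize}
In both cases $f$ is multilinear with coefficients in $\{0,1\}$.
\end{lemma}

\begin{IEEEproof}
In (i), $\matr_S(f)$ is the Kronecker product of the unfoldings of the factors, up to zero rows and columns. In (ii), the rank bound follows from $r_S(z_kf_k)=r_S(f_k)$. Setting the $k$-th selector index to $1$ and the others to $0$ exhibits $\matr_S(f_k)$ as a submatrix of $\matr_S(f)$. If $S$ contains all selector modes, these submatrices contain all nonzero rows of $\matr_S(f)$. In neither case is a monomial produced twice.
\end{IEEEproof}

A \emph{matching} is a set of pairwise disjoint two-element sets of modes, called edges.

\begin{lemma}\label{lem:blocks}
\begin{itemize}
\item[(i)] Let $H\neq\emptyset$. If $S$ cuts $H$, then $\iota_S(1+x_H)=r_S(1+x_H)=2$. Otherwise $\iota_S(1+x_H)=r_S(1+x_H)=1$.
\item[(ii)] Let $\mu$ be a matching and $f=\sum_{\{u,v\}\in\mu}x_ux_v$. If $S$ cuts exactly $\tau$ edges of $\mu$, then $\iota_S(f)\ge\tau$ and $\nu_S(f)\le\tau+2$.
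\end{itemize}
\end{lemma}

\begin{IEEEproof}
In (i) there are two nonzero entries. They lie in different rows and different columns exactly when $S$ cuts $H$.

In (ii), each cut edge $\{u,v\}$ with $u\in S$ gives a row $\{u\}$ whose only nonzero entry is in column $\{v\}$. These rows and columns form a permutation submatrix of order $\tau$. Any other nonzero row is indexed by $\emptyset$ or by an edge contained in $S$, and the rows of the latter kind are all equal.
\end{IEEEproof}

\subsection{Constraint Systems}

A \emph{constraint system} $\Psi$ consists of a set $Y$ of unknowns with values in $\Z_Q=\{0,\ldots,Q-1\}$ and of constraints $c=1,\ldots,m$. Constraint $c$ involves a set $Y_c\subseteq Y$ and has a set $\mathcal{A}_c$ of accepted assignments $Y_c\to\Z_Q$. The \emph{arity} of $\Psi$ is $\max_c|Y_c|$. Its \emph{value} $\val(\Psi)$ is the largest fraction of constraints that one assignment $Y\to\Z_Q$ satisfies.

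\begin{theorem}[\cite{DFKRS11}]\label{thm:pcp}
For every $\beta\in(0,1)$ there are a constant $q$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ of sufficiently large length $n$, it outputs a constraint system $\Psi$ of arity at most $q$, with $Q\le n^{O(1)}$, such that $\val(\Psi)=1$ if $\varphi$ is satisfiable and $\val(\Psi)\le2^{-(\log n)^\beta}$ otherwise.
\end{theorem}

Since $q$ is constant, the sets $\mathcal{A}_c$ can be listed in polynomial time. If one of them is empty, then $\varphi$ is unsatisfiable and there is nothing left to decide. We may thus assume that all are nonempty. We may further assume $Q\ge3$, and add to each constraint a new unknown whose value is unrestricted. This raises $q$ by one, preserves the value, and gives
\begin{equation}\label{eq:three}
|\mathcal{A}_c|\ge3\quad\textnormal{for all } c.
\end{equation}
Repeating all constraints equally often also preserves the value.

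\begin{lemma}\label{lem:decode}
Let $\Psi$ have arity at most $q$, and give each unknown $y$ a list $\Lambda_y$ of at most $\ell$ values, where $\ell\ge1$. Suppose that at least $\gamma m$ constraints $c$ accept some $\sigma$ with $\sigma(y)\in\Lambda_y$ for all $y\in Y_c$. Then $\val(\Psi)\ge\gamma\ell^{-q}$.
\end{lemma}

\begin{IEEEproof}
Choose the value of each unknown independently and uniformly from its list, and arbitrarily if the list is empty. Each of the constraints in question is satisfied with probability at least $\ell^{-q}$.
\end{IEEEproof}

\section{Hardness of the Best Square Unfolding}

In this section, we treat problem \eqref{prob:best}. The two sides must have exactly the same size, and we exploit this to obtain a very large gap.

\subsection{The Gap for the M$^-$-Rank}

\begin{theorem}\label{thm:square}
Fix $\beta\in(0,1)$. For a tensor $\F$ of order $2d$ with entries in $\{0,1\}$, given by a formula of size polynomial in $d$, it is NP-hard to distinguish
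\[
\rank_{M^-}(\F)\le d\quad\textnormal{from}\quad\rank_{M^-}(\F)\ge2^{2^{(\log d)^\beta}}.
\]
\end{theorem}

\begin{IEEEproof}
Fix $\beta'\in(\beta,1)$, and let $\Psi$ be the system obtained from $\varphi$ by Theorem~\ref{thm:pcp} with exponent $\beta'$. Put $K=|Y|Q$, and repeat the constraints so that $m\ge\max\{2K,n\}$.

The modes form three disjoint sets
\[
V=\{(c,\sigma):\sigma\in\mathcal{A}_c\},\qquad A=\{u_a:a\in\Z_Q\},\qquad B,
\]
where $|B|=|V|+Q-2m$. By \eqref{eq:three}, $|B|\ge m\ge K$. The total number of modes is $2d$, with
\[
d=|B|+m .
\]
For $y\in Y$ and $a\in\Z_Q$, let
\[
H_{y,a}=\{(c,\sigma)\in V: y\in Y_c,\ \sigma(y)=a\}.
\]
For fixed $y$ these sets are pairwise disjoint. For $t\in\Z_Q$ define
\[
f_{y,t}=\prod_{a\in\Z_Q}\bigl(1+x_{u_{a+t}}\,x_{H_{y,a}}\bigr),\qquad f=\sum_{y,t}z_{y,t}\,f_{y,t}.
\]
Here $a+t$ is taken modulo $Q$, and the $K$ selector modes are chosen in $B$. This formula is constructed in polynomial time.

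Suppose that an assignment $\alpha$ satisfies all constraints. Let $S$ consist of $B$ and the $m$ modes $(c,\alpha|_{Y_c})$, so that $|S|=d$. In $f_{y,t}$, only the factor with $a=\alpha(y)$ can involve a mode of $S$. Lemmas~\ref{lem:operations} and \ref{lem:blocks} give $r_S(f)\le2K\le d$.

Suppose now that $\varphi$ is unsatisfiable, and let $|S|=d$. After replacing $S$ by its complement if necessary, we have $|S\cap A|\le Q/2$. Then
\[
|S\cap V|\ge d-|B|-Q/2\ge m/2 .
\]
Put $\Lambda_y=\{a:H_{y,a}\cap S\ne\emptyset\}$ and $\ell=\max_y|\Lambda_y|$. If $(c,\sigma)\in S$, then $\sigma$ takes its values in these lists. Hence each constraint contributes at most $\ell^q$ modes to $S$, and at least $m/(2\ell^q)$ constraints contribute. Lemma~\ref{lem:decode} yields
\begin{equation}\label{eq:ell}
\frac{1}{2\ell^{2q}}\le\val(\Psi)\le2^{-(\log n)^{\beta'}} .
\end{equation}

Choose $y$ with $|\Lambda_y|=\ell$. For uniformly random $t$, each mode $u_{a+t}$ lies outside $S$ with probability at least $1/2$. So for some $t$, the set $S$ cuts $H_{y,a}\cup\{u_{a+t}\}$ for at least $\ell/2$ values $a\in\Lambda_y$. By Lemmas~\ref{lem:operations} and \ref{lem:blocks},
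\begin{equation}\label{eq:ellrank}
r_S(f)\ge\iota_S(f_{y,t})\ge2^{\ell/2}.
\end{equation}
By \eqref{eq:ell}, $\log\ell\ge((\log n)^{\beta'}-1)/(2q)$. Since $d\le n^{O(1)}$ and $\beta<\beta'$, we get $\ell/2\ge2^{(\log d)^\beta}$ for large $n$.
\end{IEEEproof}

\begin{remark}\label{rem:sliding}
The sliding scale conjecture \cite{BGLR93} predicts that the bound on the value in Theorem~\ref{thm:pcp} can be lowered to $n^{-\Omega(1)}$. Under that conjecture, the same proof gives a gap of $d$ against $2^{d^{\Omega(1)}}$.
\end{remark}

\subsection{Comparison with the M$^+$-Rank}

The maximum over square unfoldings behaves very differently from the minimum. The following is a short consequence of \eqref{eq:xor}.

\begin{proposition}\label{prop:plus}
Let $\F\in\C^{2\times\cdots\times2}$ have order $2d$. With probability at least $1/(2d+2)$, a uniformly random square unfolding has rank at least $(\rank_{M^+}(\F)/2)^{1/2}$.
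\end{proposition}

\begin{IEEEproof}
Take a set attaining the M$^+$-rank, and remove one mode from it if $d$ is odd. Moving one mode changes the rank by a factor of at most $2$. We thus obtain a set $X$ of even size $2k\le d$ with $r_X(\F)\ge\rank_{M^+}(\F)/2$.

For a random $d$-element set $S$, the distribution of $|S\cap X|$ is unimodal and symmetric about $k$. So $|S\cap X|=k$ with probability at least $1/(d+1)$. The map $S\mapsto S\triangle X$ is an involution on the $d$-element sets with this property. By \eqref{eq:xor}, $r_S(\F)\,r_{S\triangle X}(\F)\ge r_X(\F)$. Hence at least half of these sets have rank at least $r_X(\F)^{1/2}$.
\end{IEEEproof}

\section{A Gap between Orderings and Balanced Unfoldings}

The reduction of the previous section provides only one good unfolding, and its lower bound needs exact balance. In this section, we remove both restrictions. We first build a combinatorial system and then convert it into a tensor.

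\subsection{A System of Labelled Matchings}\label{sec:matchings}

Let $\Psi$ have arity at most $q$, and put $L=\max_c|\mathcal{A}_c|$. List the elements of $\mathcal{A}_c$ as $\sigma_{c,1},\ldots,\sigma_{c,L}$, with repetitions if necessary. Extend the list periodically by $\sigma_{c,p+L}=\sigma_{c,p}$. Fix integers $g\ge2$ and $h\ge1$ with $2^h\ge m$, and set
\[
P=2^h,\qquad E=ghL,\qquad \Delta=\frac{P}{16mE}.
\]

We use $P$ paths, indexed by $i\in\{0,1\}^h$. Path $i$ has the \emph{nodes} $(i,p)$ for $0\le p\le E$, and the edges
\[
e(i,p)=\{(i,p-1),(i,p)\},\qquad 1\le p\le E .
\]
Assign a constraint $c(i)$ to each path as evenly as possible, so that each constraint receives at most $2P/m$ paths. The edge $e(i,p)$ stands for the assignment $\sigma_{c(i),p}$. For $0\le j\le gh$, \emph{layer $j$} consists of the $P$ nodes $(i,jL)$.

We define $2|Y|+h$ matchings with labelled edges.
\begin{itemize}
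\item For $y\in Y$ and $b\in\{0,1\}$, the matching $\mu_{y,b}$ consists of the edges $e(i,p)$ with $y\in Y_{c(i)}$ and $p\equiv b\pmod 2$. The label of $e(i,p)$ in this matching is $\sigma_{c(i),p}(y)$.
\item For $1\le s\le h$, the matching $\mu_s$ consists of the edges $\{(i,jL),(i',jL)\}$, where $0\le j\le gh$ and $i,i'$ differ exactly in coordinate $s$. The label of such an edge is $j$.
\end{itemize}
The matchings of the first kind detect inconsistent assignments. Those of the second kind prevent a set from separating entire paths from one another.

\begin{lemma}\label{lem:sweep}
If $\val(\Psi)=1$, then the nodes can be ordered so that the following holds. For every prefix $S$ and each of the matchings above, all edges cut by $S$ have the same label, with at most one exception.
\end{lemma}

\begin{IEEEproof}
Let $\alpha$ satisfy all constraints. For each path $i$ choose $p_i\in\{1,\ldots,L\}$ with $\sigma_{c(i),p_i}=\alpha|_{Y_{c(i)}}$. We list the nodes in rounds $j=0,1,\ldots,gh$. In round $j$ we visit the paths one after another. On path $i$ we list, in increasing order of $p$, the nodes $(i,p)$ with
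\begin{equation}\label{eq:round}
(j-1)L+p_i\le p<jL+p_i .
\end{equation}
Every node is listed exactly once.

Consider a prefix $S$ that ends in round $j$, during the visit to path $i^*$. On any other path $i$, the set $S$ contains exactly the nodes with $p<j'L+p_i$, where $j'$ is $j$ or $j-1$. The only edge of this path that $S$ can cut is $e(i,j'L+p_i)$. If this edge belongs to $\mu_{y,b}$, then its label is $\alpha(y)$, by periodicity. On path $i^*$, the set $S$ is an initial segment and cuts at most one edge. This proves the claim for $\mu_{y,b}$.

By \eqref{eq:round}, each layer is listed entirely within the round that has the same number. Thus $S$ contains the layers before $j$ and is disjoint from the layers after $j$. Every edge of $\mu_s$ cut by $S$ therefore has label $j$.
\end{IEEEproof}

For the converse we use the edge expansion of the hypercube \cite{Har64}: a set $T\subseteq\{0,1\}^h$ is joined to its complement by at least $\min\{|T|,2^h-|T|\}$ edges.

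\begin{lemma}\label{lem:sound}
Suppose that $\val(\Psi)<\frac1{32}(2g)^{-q}$. Let $S$ and its complement each contain at least one quarter of the nodes. Then one of the matchings has $g$ distinct labels, each carried by at least $\Delta$ of its edges that are cut by $S$.
\end{lemma}

\begin{IEEEproof}
Call a layer \emph{mixed} if $S$ and its complement each contain at least $P/8$ of its nodes.

Assume first that every layer is mixed. By the expansion of the hypercube, $S$ cuts at least $P/8$ edges of $\mu_1\cup\cdots\cup\mu_h$ in each layer. So for each layer there is an $s$ such that $S$ cuts at least $P/(8h)\ge\Delta$ edges of $\mu_s$ in that layer. Among the $gh+1$ layers, at least $g$ share the same $s$. The matching $\mu_s$ then has the required property.

Assume now that some layer is not mixed. A set and its complement cut the same edges, so we may suppose that this layer has fewer than $P/8$ nodes in $S$. At least $P/4$ paths contain a node of $S$. At least $P/8$ of these paths meet the layer in a node outside $S$, and each of them contains a cut edge.

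Call a pair $(c,p)$ \emph{heavy} if $e(i,p)$ is cut for at least $\Delta$ paths $i$ with $c(i)=c$. The pairs that are not heavy account for at most $mE\Delta=P/16$ cut edges. Hence at least $P/16$ paths contain a cut edge that belongs to a heavy pair. Each constraint has at most $2P/m$ paths, so at least $m/32$ constraints occur in a heavy pair. Put
\[
\Lambda_y=\{\sigma_{c,p}(y): (c,p)\textnormal{ is heavy},\ y\in Y_c\}.
\]
If all these lists had at most $2g$ elements, Lemma~\ref{lem:decode} would give $\val(\Psi)\ge\frac1{32}(2g)^{-q}$. So $|\Lambda_y|>2g$ for some $y$. For each value in $\Lambda_y$ choose a heavy pair $(c,p)$ that produces it. For at least $g$ of these values, $p$ has the same parity $b$. Each of them is the label of at least $\Delta$ cut edges of $\mu_{y,b}$.
\end{IEEEproof}

\subsection{From Matchings to Tensors}

Even a good prefix may cut very many edges of one matching. We therefore need a tensor whose unfolding rank grows only linearly with the number of cut edges of a single label, but multiplies over distinct labels. A product of quadratic forms has this property. To keep the number of factors small, we merge labels by hashing.

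\begin{lemma}[\cite{NSS95}]\label{lem:hash}
For $N\ge g\ge2$ one can construct, in time polynomial in $N$ and $2^g$, a family of $2^{O(g)}\log N$ maps $\{0,\ldots,N-1\}\to\{1,\ldots,g\}$ such that every $g$-element subset is mapped bijectively by some member of the family.
\end{lemma}

We can now prove the statement from which the remaining results follow.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1/2]$. There is a polynomial-time algorithm that takes a 3-CNF formula $\varphi$ of sufficiently large length $n$ and an integer $g$ with $2\le g\le\log n$, and outputs a formula for a tensor $f$ of order $2d$, where $n\le d\le n^{O(1)}$, with the following properties.
\begin{itemize}
\item[(i)] The polynomial $f$ is homogeneous of degree $2g+1$. Its coefficients lie in $\{0,1\}$, and at most $d^{g+\eta}$ of them are nonzero.
\item[(ii)] If $\varphi$ is satisfiable, then the modes can be ordered so that $\nu_S(f)\le d^{1+\eta}$ for every prefix $S$.
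\item[(iii)] If $\varphi$ is unsatisfiable, then $\iota_S(f)\ge d^{(1-\eta)g}$ for every balanced $S$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:pcp} with $\beta=1/2$. Build the system of Section~\ref{sec:matchings} with $h=C\lceil\log n\rceil$, where the integer constant $C$ is chosen below. All labels are smaller than $N=\max\{Q,gh+1\}$. For each of the $2|Y|+h$ matchings $\mu$, and each map $\chi$ from Lemma~\ref{lem:hash}, define
\begin{equation}\label{eq:component}
f_{\mu,\chi}=\prod_{t=1}^{g}\ \sum_{\substack{\{u,v\}\in\mu\\ \chi(\textnormal{label}(\{u,v\}))=t}}x_ux_v .
\end{equation}
Since $\mu$ is a matching, the $g$ factors involve disjoint sets of variables. Number these polynomials as $f_1,\ldots,f_K$, adding a zero polynomial if necessary to make $K$ even, and put
\[
f=\sum_{k=1}^K z_kf_k .
\]
The modes are the nodes and the $K$ selector modes, so $2d=P(E+1)+K$.

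We first choose $C$. The numbers $m$, $|Y|$, $Q$, $L$ and $2^g$ are bounded by fixed powers of $n$, and $h\le n$ for large $n$. Hence there is a constant $C_0\ge1$, independent of $C$, such that $2^gK$ and $16mE(E+1)$ are at most $n^{C_0}$ for large $n$. Take $C\ge C_0/\eta$. As $P\ge n^C$,
\begin{equation}\label{eq:small}
2^gK\le P^\eta,\qquad 16mE(E+1)\le P^\eta .
\end{equation}
In particular $m\le P$, as required in Section~\ref{sec:matchings}. For large $n$ we also have $K\le P/8$, and so
\begin{equation}\label{eq:d}
P\le d\le P(E+1).
\end{equation}
The whole construction takes polynomial time.

Each factor in \eqref{eq:component} has at most $d$ terms. So $f$ has at most $Kd^g\le d^{g+\eta}$ terms, and Lemma~\ref{lem:operations} completes the proof of (i).

For (ii), put the selector modes first and order the nodes as in Lemma~\ref{lem:sweep}. A prefix consisting only of selector modes gives at most $K+1\le d$ nonzero rows. Let $S$ be any other prefix, and fix one of the polynomials \eqref{eq:component}. Let $\tau_t$ be the number of edges of its $t$-th factor that are cut by $S$. By Lemma~\ref{lem:sweep}, one of the numbers $\tau_t$ is at most $d$, and the others sum to at most $1$. Lemmas~\ref{lem:operations} and \ref{lem:blocks} give, for $d\ge6$,
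\[
\nu_S(f_{\mu,\chi})\le\prod_{t=1}^g(\tau_t+2)\le 3\cdot2^{g-2}(d+2)\le2^gd .
\]
Thus $\nu_S(f)\le2^gKd\le d^{1+\eta}$, by \eqref{eq:small} and \eqref{eq:d}.

For (iii), let $S$ be balanced. The number of nodes on each side is at least
\[
\frac{2d}{3}-K=\frac{P(E+1)}{3}-\frac{2K}{3}\ge\frac{P(E+1)}{4}.
\]
Since $g\le\log n$ and $q$ is constant, for large $n$ we have
\[
\val(\Psi)\le2^{-\sqrt{\log n}}<\tfrac1{32}(2g)^{-q}.
\]
Lemma~\ref{lem:sound} provides a matching $\mu$ and $g$ labels, each carried by at least $\Delta$ cut edges. Choose $\chi$ bijective on these labels. Every factor of $f_{\mu,\chi}$ then contains at least $\Delta$ cut edges, so
\[
\iota_S(f)\ge\iota_S(f_{\mu,\chi})\ge\Delta^g .
\]
Finally, \eqref{eq:small} and \eqref{eq:d} give
\[
\Delta\ge\frac{d}{16mE(E+1)}\ge\frac{d}{P^\eta}\ge d^{1-\eta},
\]
which proves (iii).
\end{IEEEproof}

\section{Inapproximability of Unfoldings, Orderings and Trees}

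In this section, we apply Theorem~\ref{thm:main} with constant $g$ and with logarithmic $g$.

\subsection{Sparse, CP and Tensor-Train Input}

\begin{theorem}\label{thm:optimal}
Fix $\epsilon\in(0,1/2)$. For an even-order tensor $\F$ with entries in $\{0,1\}$, given by the list of its $W$ nonzero entries, it is NP-hard to distinguish
\[
\rank_{TT^-}(\F)\le W^{\epsilon}\quad\textnormal{from}\quad\rank_B(\F)\ge W^{1-\epsilon}.
\]
\end{theorem}

\begin{IEEEproof}
Choose a constant $g$ with $2/(g-1)\le\epsilon$, and apply Theorem~\ref{thm:main} with $\eta=1/g$. Then $W\le d^{g+1}$, and the formula can be expanded in polynomial time. If $W<d^{g-1}$, then the conclusion of part (iii) fails, and we know that $\varphi$ is satisfiable. We may therefore assume $W\ge d^{g-1}$, which gives $d^2\le W^\epsilon$.

Now use \eqref{eq:sandwich}. If $\varphi$ is satisfiable, then $\rank_{TT^-}(\F)\le d^2\le W^\epsilon$. Otherwise $\rank_B(\F)\ge d^{g-1}\ge W/d^2\ge W^{1-\epsilon}$.
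\end{IEEEproof}

\begin{corollary}\label{cor:formats}
Let a nonzero tensor be given by $W$ nonzero entries, by a CP decomposition with $W$ terms, or by a tensor train with largest rank $W$. Unless P $=$ NP, for no $\epsilon>0$ can any of $\rank_{M^-}$, $\rank_{TT^-}$, $\rank_{HT^-}$ and $\rank_B$ be approximated in polynomial time within the factor $W^{1-\epsilon}$. The factor $W$ can be achieved.
\end{corollary}

\begin{IEEEproof}
A list of $W$ nonzero entries is a CP decomposition with $W$ terms, which in turn is a tensor train of rank $W$ with diagonal cores. The hardness thus follows from \eqref{eq:chain} and Theorem~\ref{thm:optimal}, applied with $\epsilon/3$ in place of $\epsilon$. The given ordering, its middle prefix and its tree all have ranks at most $W$.
\end{IEEEproof}

\begin{remark}\label{rem:approx}
The lower bound survives small errors. Over $\C$, a matrix containing a permutation submatrix of order $R$ is at squared Frobenius distance at least $R/2$ from every matrix of rank at most $R/2$. Given $g$ and $\delta>0$, choose $\eta\le1/g$ with $(g+1)\eta<2\delta$. Since $\|\F\|_F^2\le d^{g+\eta}$, in the unsatisfiable case no balanced unfolding can be approximated to relative error $d^{-\delta}$ with rank at most $d^{g-1}/2$, for large $d$.
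\end{remark}

\subsection{Tensors Given by Formulas}

\begin{theorem}\label{thm:quasi}
There is a constant $\gamma>0$ such that, for a tensor $\F$ of order $2d$ given by a formula of size polynomial in $d$, it is NP-hard to distinguish
\[
\rank_{TT^-}(\F)\le d^2\quad\textnormal{from}\quad\rank_B(\F)\ge d^{\gamma\log d}.
\]
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $\eta=1/2$ and $g=\lfloor\log n\rfloor$. Since $d\le n^{O(1)}$, we have $g/2\ge\gamma\log d$ for a constant $\gamma>0$.
\end{IEEEproof}

\begin{remark}
It is equally hard to \emph{find} a good unfolding, ordering or tree without reporting its rank. An ordering or a tree yields a balanced set $S$. For a sparse tensor, $r_S$ can be computed directly. In Theorem~\ref{thm:square}, a square unfolding of rank below the threshold has small $\ell$ by \eqref{eq:ellrank}, so that \eqref{eq:ell} fails. In Theorem~\ref{thm:quasi}, a balanced set of rank below the threshold violates the conclusion of Lemma~\ref{lem:sound}. Both failures can be checked in polynomial time, and both certify that $\varphi$ is satisfiable.
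\end{remark}

\subsection{Branching Programs and Decision Diagrams}

By Nisan's characterization \cite{Nis91}, the smallest width of an ROABP for $f$ in a given variable order is the largest rank $r_S(f)$ of a prefix. Theorem~\ref{thm:main} with $\eta=1/g$ therefore gives the following.

\begin{corollary}\label{cor:roabp}
Fix a field and an integer $g\ge4$. For a multilinear polynomial of degree $2g+1$ in $2d$ variables, given by its coefficients, it is NP-hard to distinguish whether it has an ROABP of width at most $d^2$ in some order, or needs width at least $d^{g-1}$ in every order.
\end{corollary}

A tensor with entries in $\{0,1\}$ is also the truth table of a Boolean function. The rows of $\matr_S(\F)$ are then the subfunctions obtained by fixing the inputs in $S$. For a given variable order, the nodes of the smallest OBDD correspond bijectively to the distinct subfunctions obtained by fixing a prefix \cite{Bry86,Weg00}.

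\begin{corollary}\label{cor:obdd}
Unless P $=$ NP, for no $\epsilon>0$ is there a polynomial-time algorithm that, given an OBDD with $s$ nodes, approximates the size of the smallest equivalent OBDD over all variable orders within the factor $s^{1-\epsilon}$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with constant $g$ and $\eta=1/g$. The Boolean function has $W\le d^{g+1}$ satisfying inputs. The prefix tree of these inputs gives, in polynomial time, an OBDD with $s\le2dW+2\le d^{g+3}$ nodes.

If $\varphi$ is satisfiable, then the order in part (ii) gives an OBDD with at most $(2d+1)d^2+1\le d^4$ nodes. If $\varphi$ is unsatisfiable, then the middle prefix of every order has at least $d^{g-1}$ distinct subfunctions, so every equivalent OBDD has at least $d^{g-1}$ nodes. The ratio is at least $d^{g-5}\ge s^{(g-5)/(g+3)}$, which exceeds $s^{1-\epsilon}$ when $g$ is large enough.
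\end{IEEEproof}

\section{Concluding Remarks}

We studied how well the best matricization of a high-order tensor can be found in polynomial time. For sparse, CP and tensor-train input, the trivial approximation factor $W$ has the best possible exponent unless P $=$ NP. This holds for square unfoldings, balanced unfoldings, orderings and trees, and the analogous statement holds for OBDDs. For tensors given by formulas, the M$^-$-rank cannot even be approximated within a quasi-polynomial, whereas a few random unfoldings determine the M$^+$-rank up to a square. A general method for learning the right matricization must therefore rely on additional structure, such as genericity or submodularity.

These are worst-case results for compressed tensors of growing order. They do not concern tensors of fixed order, whose unfoldings can simply be enumerated. We have not proved that the gaps in Theorems~\ref{thm:square} and \ref{thm:quasi} are the largest possible, and the gap $2^{d^{\Omega(1)}}$ of Remark~\ref{rem:sliding} is conditional. Finally, Remark~\ref{rem:approx} covers only inverse-polynomial relative errors. It would be interesting to know how hard it is to choose an unfolding when a constant relative error is allowed.

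\end{document}
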